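\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ifn}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\br}{br}

\title{$p$-value peeking and the extremality of averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repeating a test as data accumulate inflates its false positive rate. We bound this inflation from below for arbitrary tests that ignore the order of i.i.d.\ data. When no single observation is influential, the one-sided $z$-test is asymptotically the least inflated test, at all levels and for every schedule of looks, and it is essentially the only minimizer. When rejections rest on $k$ observations, the least inflation at level $\alpha$, per unit of log sample size, is of order $\alpha\min\{k,\log(e/\alpha)\}$.
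\end{abstract}

\section{The problem of unavoidable peeking bias}

Suppose an experimenter knows that she will inspect her $p$-value several times while the data accumulate, and will stop at the first significant value. She is free to choose her test. How small can she make her false positive rate, and which test should she use?

Without some restriction the question is empty, because she could discard everything that arrives after the first look. Standard tests treat the observations collected so far symmetrically, and that is the class we study.

For particular tests the effect of peeking is classical. The $z$-test eventually reaches any significance level \citep{A54}, and its false positive rate after several looks was tabulated by \citet{AMR69}. Those calculations carry over to efficient estimators of a scalar parameter \citep{JT97,STR97}, while other statistics need their own \citep{JT91}. Such results do not say whether a different statistic could do better.

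\citet{B20} attributes the weakness of common tests to their reliance on averages, and proposes to track extremes instead, starting from the martingale of conditional expectations of the statistic. We use that martingale to determine how far averaging is to blame.

\begin{itemize}
\item Among tests in which no single observation is influential, averaging is optimal. Peeking inflates every such test at least as much as the one-sided $z$-test with the same nominal levels, up to an error polynomially small in the influence (Theorem \ref{thm:main}). The sample space and the form of the statistic are arbitrary.
\item The only such tests that attain the bound are asymptotically $z$-tests, with the same score function at every look (Theorem \ref{thm:rigid}).
\item Extremes help only by letting few observations decide. We find the optimal trade-off between the inflation and the number of observations on which a rejection rests, up to absolute constants (Theorem \ref{thm:breadth}). This extends the divergence half of the Kolmogorov--Erd\H{o}s integral test from sums to general statistics (Corollary \ref{cor:lil}).
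\end{itemize}

For example, at nominal level $2.5\%$ with five equally spaced looks, every low-influence test has a limiting false positive rate above $7\%$. The test based on the sample minimum has rate $5.6\%$.

Section \ref{sec:speed} proves a speed limit for the martingale of conditional expectations. Section \ref{sec:main} builds the main results on it, and Section \ref{sec:disc} describes the earlier work on which the methods draw. The longer proofs are in the appendix.

\section{Setup: symmetric tests and their influence}

Let $X_1,X_2,\dots$ be i.i.d.\ with law $\nu$ on any measurable space. For a composite null, the results apply to each of its members. Write $\cF_t=\sigma(X_1,\dots,X_t)$ and $\E_t=\E[\,\cdot\mid\cF_t]$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and
\[
q(x):=\Phi^{-1}(1-x),\qquad I(x):=\varphi(q(x)),\qquad I(0)=I(1)=0 .
\]

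A \emph{test} on $n$ observations is a measurable function $f(X_1,\dots,X_n)\in[0,1]$ that is invariant under permutations of its arguments. It rejects with probability $f$, using a fresh coin when $0<f<1$. Its \emph{size} is $\E f$. Its conditional rejection probability is the martingale
\[
N_t:=\E_t f,\qquad\text{with increments}\quad\Delta_t:=N_{t+1}-N_t .
\]

\begin{definition}
The \textbf{influence} of a test $f$ on $n$ observations is
\[
\lambda(f):=\sum_{t=0}^{n-1}\Big(1-\frac tn\Big)\,\E|\Delta_t|^3 .
\]
\end{definition}

Since $\sum_t\E\Delta_t^2\le1/4$, the influence is small when $N$ moves in small steps. The weights allow large steps at the very end of the sample. Section \ref{sec:examples} gives simple sufficient conditions.

A \emph{schedule} is a list of sample sizes $n_1<\dots<n_J$, with $J\ge2$. It is \emph{$\delta$-separated} if $n_j\le(1-\delta)n_{j+1}$ for all $j<J$, where $0<\delta<1$. The peeker applies a test $f_j$ of size $\alpha_j$ to the first $n_j$ observations and gets a verdict $V_j\in\{0,1\}$, with $1$ meaning rejection. The tests at different looks need not be related. Her false positive rate is $\Pr(\max_jV_j=1)$.

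The benchmark is the one-sided $z$-test on Gaussian data, with the same schedule and sizes. Its verdicts have the joint law of
\[
V_j^*:=\ifn\{\Phi(Z_j)\le\alpha_j\},
\]
where $Z$ is a centered Gaussian vector with $\E Z_iZ_j=\sqrt{n_i/n_j}$ for $i\le j$.

\section{Warm-up: how fast can a verdict be anticipated?}
\label{sec:speed}

Maximal inequalities, such as those used by \citet{B20}, limit how far $N_t$ can travel. Symmetry also limits its speed. Whatever the next observation reveals about the verdict, each of the other remaining observations would reveal too.

\begin{lemma}[Speed limit]
\label{lem:speed}
Let $f$ be a test on $n$ observations. For $t<n$ put
\[
\sigma_t^2:=(n-t)\,\E_t\Delta_t^2,\qquad\kappa_t:=(n-t)\,\E_t|\Delta_t|^3 .
\]
Then $\sigma_t\le1/2$ and $\sigma_t^2\le I(N_t)^2+\kappa_t^{1/4}$.
\end{lemma}

\begin{proof}
Condition on $\cF_t$ and drop the subscript $t$. We may assume $\sigma>0$, so that $0<N<1$. Write $\Delta=h(X_{t+1})$ and $W=\sigma^{-1}\sum_{i=t+1}^nh(X_i)$. Then $W$ has mean $0$ and variance $1$. By symmetry $\E[fh(X_i)]=\E h^2$ for each $i>t$. Hence $\sigma=\Cov(f,W)\le1/2$.

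By the mean central limit theorem (Appendix \ref{sec:prelim}), on an extension of the probability space there is a standard normal $Z$ with $\E|W-Z|\le\kappa/\sigma^3$. Put $q=q(N)$. Since $f$ and $\ifn\{Z>q\}$ have the same mean,
\[
I(N)-\E[fZ]=\E\big[(\ifn\{Z>q\}-f)(Z-q)\big]=\E\big[|f-\ifn\{Z>q\}|\,|Z-q|\big].
\]
As $\sigma=\E[fW]\le\E[fZ]+\kappa/\sigma^3$, we obtain
\begin{equation}
\label{eq:np}
\sigma+\E\big[|f-\ifn\{Z>q\}|\,|Z-q|\big]\le I(N)+\kappa/\sigma^3 .
\end{equation}
If $\sigma>I(N)$, this gives $(\sigma-I(N))^4\le\sigma^3(\sigma-I(N))\le\kappa$. Take fourth roots and multiply by $\sigma+I(N)\le1$.
\end{proof}

For the Gaussian $z$-test, $\Delta_t\approx I(N_t)X_{t+1}/\sqrt{n-t}$ when $n-t$ is large, so it runs at the speed limit. Early data therefore predict its verdict as well as possible. This suggests that its successive verdicts agree as often as possible, leaving the peeker the fewest fresh chances.

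\section{Minimizing the effect of peeking}
\label{sec:main}

\subsection{Comparison with the $z$-test}

A function $\Psi$ on $\{0,1\}^J$ is \emph{supermodular} if $\Psi(v\vee v')+\Psi(v\wedge v')\ge\Psi(v)+\Psi(v')$. Examples are the indicator $\prod_j(1-v_j)$ that no look is significant, and any convex function of the number of significant looks.

\begin{theorem}[The $z$-test is least inflated]
\label{thm:main}
There is an absolute constant $c>0$ with the following property. Take any law $\nu$, any $\delta$-separated schedule and any tests $f_1,\dots,f_J$, and put $\lambda:=1/n_1+\max_j\lambda(f_j)$. Then for every supermodular $\Psi:\{0,1\}^J\to[0,1]$,
\[
\E\Psi(V)\le\E\Psi(V^*)+\frac{3J}{\delta}\lambda^c .
\]
In particular,
\begin{equation}
\label{eq:main}
\Pr\big(\max_jV_j=1\big)\ge\Pr\big(\max_jV_j^*=1\big)-\frac{3J}{\delta}\lambda^c .
\end{equation}
\end{theorem}

The proof follows a running forecast of the outcome of peeking. Let $N_t=(N_t^1,\dots,N_t^J)$ collect the martingales of the $J$ tests, with increments $\Delta^j$ at step $t$. Let $r_j=(n_j-t)^+$ be the number of observations still missing from look $j$. Define a correlation matrix $R_t=(\rho_{ij})$ by setting, for $i<j$,
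\[
\rho_{ij}(t)=\sqrt{r_i/r_j}\quad\text{if }r_i>0,\qquad\rho_{ij}(t)=0\quad\text{otherwise}.
\]
For a correlation matrix $R$ and $x\in[0,1]^J$, put
\[
\Gamma_R(x):=\E_{Z\sim\mathcal N(0,R)}\Psi\big(\ifn\{\Phi(Z_1)\le x_1\},\dots,\ifn\{\Phi(Z_J)\le x_J\}\big),
\qquad Y_t:=\Gamma_{R_t}(N_t).
\]
Thus $Y_t$ is the forecast we would make if the unfinished tests were $z$-tests with the current conditional rejection probabilities. It joins the two sides of the theorem:
\[
Y_0=\E\Psi(V^*),\qquad\E Y_{n_J}=\E\Psi(V).
\]
The leading terms of its drift can be written in a form that shows their sign.

\begin{lemma}[Drift of the forecast]
\label{lem:drift}
Suppose $N_t\in(0,1)^J$, and evaluate all derivatives of $\Gamma$ at $(R_t,N_t)$. Put $p_{ij}:=\partial\Gamma/\partial\rho_{ij}$ and $\xi_j:=\sqrt{r_j}\,\Delta^j/I(N_t^j)$. Then $p_{ij}\ge0$, and
\begin{multline}
\label{eq:drift}
\frac12\sum_{i,j}\frac{\partial^2\Gamma}{\partial x_i\partial x_j}\,\E_t[\Delta^i\Delta^j]+\sum_{i<j:\,r_i>0}p_{ij}\,\rho_{ij}'(t)\\
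=-\sum_{i<j:\,r_i>0}\frac{p_{ij}}{2\sqrt{r_ir_j}}\Big(\E_t(\xi_i-\xi_j)^2+(1-\rho_{ij}^2)\big(1-\E_t\xi_j^2\big)\Big).
\end{multline}
\end{lemma}

The speed limit says that $\E_t\xi_j^2\le1$, up to an error controlled by the influence. So $Y$ is nearly a supermartingale. The appendix bounds the errors.

\subsection{Consequences and examples}
\label{sec:examples}

\begin{proposition}[Tests of small influence]
\label{prop:examples}
Let $f$ be a test on $n$ observations.
\begin{enumerate}[(a)]
\item If $\nu$ has finite support and each atom has mass at least $p$, then $\lambda(f)\le1/(4\sqrt{np})$.
\item Suppose $f$ is $\{0,1\}$-valued. For each $i$, let $f^{(i)}$ be any $\{0,1\}$-valued function of the sample with $X_i$ deleted. If $\pi:=\Pr(f\ne f^{(i)}\text{ for some }i)$, then $\lambda(f)\le4\sqrt\pi$.
\end{enumerate}
\end{proposition}

By (a), Theorem \ref{thm:main} covers \emph{every} test on categorical data with large expected cell counts, even if the number of categories grows. By (b), it covers every test whose verdict is rarely changed by deleting the most damaging observation.

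\begin{corollary}[Continuous monitoring]
\label{cor:pvalue}
Let $P_n$ be a symmetric function of $X_1,\dots,X_n$, and let $P_n^{(i)}$ be its value when $X_i$ is left out. Suppose $P_n$ converges in law to $\mathrm{Uniform}([0,1])$, and $\max_{i\le n}|P_n-P_n^{(i)}|\to0$ in probability. Then for all $\alpha\in(0,1)$ and $T>1$, with $B$ a standard Brownian motion,
\[
\liminf_{n\to\infty}\Pr\Big(\min_{n\le t\le Tn}P_t\le\alpha\Big)\ge\Pr\Big(\max_{1\le s\le T}\frac{B_s}{\sqrt s}>q(\alpha)\Big).
\]
\end{corollary}

\begin{proof}
Take $f=\ifn\{P_n\le\alpha\}$ and $f^{(i)}=\ifn\{P_n^{(i)}\le\alpha\}$. For each $\epsilon>0$,
\[
\pi\le\Pr(|P_n-\alpha|\le\epsilon)+\Pr\big(\max_i|P_n-P_n^{(i)}|>\epsilon\big)\le2\epsilon+o(1).
\]
So the influence tends to $0$, while the size tends to $\alpha$. Apply \eqref{eq:main} at the looks $\lfloor ns\rfloor$, with $s$ in a fixed finite subset of $[1,T]$. Let $n\to\infty$, and then let the subset increase to a dense set.
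\end{proof}

In design terms, any nominal levels that control the overall error of some low-influence test also control, asymptotically, that of the $z$-test. A different choice of statistic cannot relax the one-sided Gaussian boundaries of group sequential testing.

\subsection{Uniqueness}

Theorem \ref{thm:main} has a converse. Matching the $z$-test's false positive rate, for just one schedule and one choice of levels, determines the form of the test.

\begin{theorem}[Only averages are optimal]
\label{thm:rigid}
Consider a sequence of problems as in Theorem \ref{thm:main}, in which the law, the schedule and the tests may all vary. Suppose $J$ and $\delta$ are fixed, $n_J/n_1$ is bounded, each $\alpha_j$ converges to a point of $(0,1)$, and $\lambda\to0$. The following are equivalent.
\begin{enumerate}[(a)]
\item $\Pr(\max_jV_j=1)-\Pr(\max_jV_j^*=1)\to0$.
\item For each problem there is a function $\psi$ with $\E\psi(X_1)=0$, $\E\psi(X_1)^2=1$ and $\E|\psi(X_1)|^3=o(\sqrt{n_1})$, such that for every $j$,
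\[
\E\,\bigg|f_j-\ifn\Big\{\frac1{\sqrt{n_j}}\sum_{i\le n_j}\psi(X_i)>q(\alpha_j)\Big\}\bigg|\to0 .
\]
\end{enumerate}
\end{theorem}

Both features of (b) come from \eqref{eq:drift}. The term $1-\E_t\xi_j^2$ forces the tests to run at the speed limit, and the term $\E_t(\xi_i-\xi_j)^2$ forces them to share a score function.

\subsection{Tests that rest on few observations}

The influence term cannot be removed from Theorem \ref{thm:main}, as the sample minimum shows (Appendix \ref{sec:proto}). To cover all nonrandomized tests, we count how many observations are needed to supply half of the evidence for rejection, on the logarithmic scale.

\begin{definition}
Let $A$ be a symmetric rejection region on $n$ observations, with size $\alpha\in(0,1)$. A set of indices $S$ is \textbf{decisive} for a sample if $\Pr(A\mid X_S)>\sqrt\alpha$. The \textbf{breadth} $\br(A)$ is the least $k$ such that, conditionally on $A$, there is a decisive set of size at most $k$ with probability at least $1/2$.
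\end{definition}

Here $\Pr(A\mid X_S)$ is defined by integrating out the other coordinates, and $1\le\br(A)\le n$.

\begin{theorem}[The price of breadth]
\label{thm:breadth}
There is an absolute constant $C$ for which the following hold.
\begin{enumerate}[(a)]
\item For $n$ in a finite or infinite interval of positive integers, let $A_n$ be a symmetric rejection region on $X_1,\dots,X_n$, with size $\alpha_n\in(0,1)$. Let $d_n$ be nondecreasing, with $1\le d_n\le\min\{\br(A_n),\log(e/\alpha_n)\}$. Then
\[
\Pr\Big(\bigcup_nA_n\Big)\ge\frac{\Sigma}{\Sigma+C},\qquad\text{where}\quad\Sigma:=\sum_n\frac{\alpha_nd_n}{n}.
\]
If $\Sigma=\infty$, infinitely many $A_n$ occur almost surely.
\item For each $\alpha\in(0,1)$ and integer $k\ge1$, there are a law $\nu$, an integer $n_0$, and symmetric regions $(A_n)_{n\ge n_0}$ of size $\alpha$ and breadth at least $k$, such that for all $n\ge m\ge n_0$,
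\[
\Pr\Big(\bigcup_{t=m}^nA_t\Big)\le C\alpha\Big(1+\min\Big\{k,\log\frac e\alpha\Big\}\log\frac nm\Big).
\]
\end{enumerate}
\end{theorem}

Part (a) and the trivial lower bound $\alpha$ show that the bound in (b), capped at $1$, is optimal up to an absolute constant. The cost of peeking grows linearly with the breadth, until it reaches the order of the $z$-test's cost.

Breadth is often easy to bound. If $\Pr(A\mid X_S)\le\alpha e^{\theta|S|}$ for every $S$, then
\begin{equation}
\label{eq:theta}
\br(A)\ge\frac{\log(1/\alpha)}{2\theta}.
\end{equation}
This holds with $\theta=\log(1/p)$ for every test on a finite sample space whose atoms have mass at least $p$. It also holds for a region $\{P_n\le\alpha\}$ of size $\alpha$, if the $p$-value is valid at every sample size and deleting an observation multiplies it by at most $e^\theta$. Indeed, rejection then forces the $p$-value of the observations outside $S$ to be at most $\alpha e^{\theta|S|}$. So protection against single observations, at strength $\theta$, forces an inflation rate of order at least $\alpha\log(1/\alpha)/(1+\theta)$.

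\begin{corollary}[An integral test for general statistics]
\label{cor:lil}
Suppose the sizes $\alpha_n$ are within constant factors of a nonincreasing sequence, and $\br(A_n)\ge a\log(1/\alpha_n)$ for some $a>0$. If
\[
\sum_n\frac{\alpha_n\log(e/\alpha_n)}{n}=\infty ,
\]
then infinitely many $A_n$ occur almost surely.
\end{corollary}

\begin{proof}
The sequence $\log(e/\alpha_n)$ is within constant factors of a nondecreasing sequence $\ell_n$. Since $\br(A_n)\ge1$, Theorem \ref{thm:breadth}(a) applies with $d_n=\max\{1,a'\ell_n\}$ for a small enough $a'>0$.
\end{proof}

For the Gaussian $z$-test with nondecreasing thresholds $q_n\ge1$, the series is comparable to $\sum_nq_ne^{-q_n^2/2}/n$. Divergence of that series is necessary and sufficient for infinitely many rejections \citep{E42,F46}, so the corollary is sharp. By \eqref{eq:theta}, its breadth assumption is automatic on a finite sample space.

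\section{Discussion}
\label{sec:disc}

\subsection{Sequential testing}

The boundaries of \citet{P77}, \citet{OF79} and \citet{LD83} are computed from the Gaussian vector $Z$. \citet{JT97} and \citet{STR97} show that a wide range of statistics share its limiting law. Theorems \ref{thm:main} and \ref{thm:rigid} show that this law is also an extreme case. Used with any low-influence test that is not asymptotically a $z$-test, the one-sided Gaussian nominal levels give too many false positives.

Iterated-logarithm lower bounds are known for the sample size of sequential tests \citep{F64}, and for the regret of e-processes in a Gaussian model \citep{C26}. They are driven by performance against specified alternatives. Our bounds use only the null law, so they hold whatever the test is meant to detect. \citet{B26} studies the complementary problem of evaluating a process at random times that may anticipate the future.

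\subsection{Technical tools}

Theorem \ref{thm:main} belongs to the theory of noise stability. For tests that are functions of a Gaussian sample mean, the comparison \eqref{eq:main} holds without error, by the inequality of \citet{Bo85} and its version for several sets \citep{IM12,N14}. The Majority is Stablest theorem \citep{MOO10} transfers Borell's inequality to low-influence functions through an invariance principle.

That principle needs hypercontractivity, and its usual hypothesis is insufficient on a general sample space. Every symmetric test has degree-$d$ $L^2$ influences at most $d/n$, including the test based on the minimum, for which the comparison fails. Our proof uses no invariance principle, and its constants do not depend on $\nu$.

The use of the Gaussian value $\Gamma$ as a potential, and the computation of its Hessian, come from \citet{MN15} and \citet{N14}. \citet{DMN16} expand such a potential along discrete martingales with third-moment errors. Speed limits of the type in Lemma \ref{lem:speed} drive the proof of Borell's inequality by \citet{El15}, and the polynomial error bounds on the cube of \citet{EMR23}. Near-equality in the Gaussian case is treated by \citet{MN15} and \citet{El15}. The additional steps here are to derive the speed limit from permutation symmetry, and to let the correlations in the potential follow the remaining sample sizes. This gives \eqref{eq:drift}, which handles all looks and the case of equality together.

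The moment estimate behind Theorem \ref{thm:breadth} is a form of the global hypercontractivity of \citet{KLLM24}. We include a proof by the randomization method of \citet{Bou99}; see also \citet[Chapter 10]{OD14} and \citet{Z21}. For $d_n=1$, the maximal correlation bound of \citet{DKS01} would suffice in its place.

\subsection{Future work}

We have not optimized the exponent $c$, so Theorem \ref{thm:main} is not yet a numerical guarantee at moderate sample sizes. Theorem \ref{thm:breadth} is sharp only up to constants. It would also be useful to treat adaptive designs, where the remaining observations are no longer exchangeable and the speed limit needs a different argument.

\appendix

\section{Proofs of results}

\subsection{Preliminaries}
\label{sec:prelim}

Besides textbook martingale and limit theory, we use three standard results.

\paragraph{Mean central limit theorem \citep{G10}.} If $\zeta_i$ are independent and centered with $\sum_i\E\zeta_i^2=1$, then $\sum_i\zeta_i$ can be coupled to a standard normal $Z$ so that $\E|\sum_i\zeta_i-Z|\le\sum_i\E|\zeta_i|^3$.

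\paragraph{Bonami's lemma \citep[Chapter 9]{OD14}.} A polynomial $Q$ of degree at most $d$ in independent uniform signs satisfies $\E Q^4\le9^d(\E Q^2)^2$.

\paragraph{Hoeffding decomposition \citep[Chapter 8]{OD14}.} A bounded function of $X_1,\dots,X_n$ can be written $f=\sum_{T\subseteq[n]}f_T$, where $f_T$ depends only on $X_T$ and integrates to zero in each of those coordinates. The terms are orthogonal, and $\E_tf=\sum_{T\subseteq[t]}f_T$. We write $W_d(f):=\sum_{|T|=d}\E f_T^2$.

\begin{lemma}[Consequences of symmetry]
\label{lem:sym}
Let $f$ be a test on $n\ge2$ observations, and write $\Delta_0=h(X_1)$.
\begin{enumerate}[(a)]
\item $\Var N_t\le\sum_{d\ge1}(t/n)^d\,W_d(f)$ for $t\le n$.
\item $\E\kappa_t\le2n\lambda(f)/(n-t)$ for $t<n$.
\item $\E(\Delta_t-h(X_{t+1}))^2\le2t/n^2$ for $t\le n/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By symmetry, $\E f_T^2=W_d/\binom nd$ when $|T|=d$. Now use $\binom td/\binom nd\le(t/n)^d$.

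(b) By symmetry, $\E[\Delta_{t+1}\mid X_1,\dots,X_t,X_{t+2}]$ has the law of $\Delta_t$. So $\E|\Delta_t|^3$ is nondecreasing in $t$, by Jensen's inequality. Hence $\lambda(f)\ge\E|\Delta_t|^3(n-t)^2/(2n)$.

(c) The left side equals $\sum_{d\ge2}\binom t{d-1}W_d/\binom nd$, which is convex in the integer $t$ and zero at $t=0$. At $t=\lfloor n/2\rfloor\ge n/3$ it is at most $\E\Delta_t^2\le1/(2n)$, by Lemma \ref{lem:speed}. Convexity gives the claim.
\end{proof}

For a positive definite covariance matrix $R$, define
\[
G_R(z):=\E_{Z\sim\mathcal N(0,R)}H(z-Z),\qquad H(y):=\Psi(\ifn\{y_1\ge0\},\dots,\ifn\{y_J\ge0\}).
\]
When $R$ is a correlation matrix, $\Gamma_R(x)=G_R(z)$ with $z_j=\Phi^{-1}(x_j)$. Differentiating the Gaussian density gives the heat equations
\begin{equation}
\label{eq:heat}
\frac{\partial G}{\partial R_{ij}}=\partial_i\partial_jG\quad(i\ne j),\qquad\frac{\partial G}{\partial R_{ii}}=\frac12\partial_i^2G ,
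\end{equation}
where $\partial_i=\partial/\partial z_i$, and $R_{ij}=R_{ji}$ is treated as one variable.

\begin{lemma}[Regularity of the forecast]
\label{lem:smooth}
Let $\cR$ be the compact convex set of $J\times J$ correlation matrices whose eigenvalues are all at least $\delta/4$.
\begin{enumerate}[(a)]
\item For a $\delta$-separated schedule, $R_t\in\cR$ for all $t$.
\item $\Gamma_R$ is $1$-Lipschitz in each $x_i$. It is affine in $x_i$ if $\rho_{ij}=0$ for all $j\ne i$.
\item There is an absolute $C$ such that, for $K\ge2J/\delta$, all partial derivatives of $\Gamma$ in $(R,x)$ of order at most three are bounded by $K^C$ on $\cR\times[1/K,1-1/K]^J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) $R_t$ is the correlation matrix of a Gaussian Markov chain whose successive correlations satisfy $\rho_{j,j+1}^2\le n_j/n_{j+1}\le1-\delta$. Therefore
\[
y^\top R_t^{-1}y=y_1^2+\sum_{j<J}\frac{(y_{j+1}-\rho_{j,j+1}y_j)^2}{1-\rho_{j,j+1}^2}\le\frac4\delta|y|^2 .
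\]

(b) Changing $x_i$ by $\epsilon$ changes the $i$th indicator with probability $\epsilon$. Under the stated condition, that indicator is independent of the others.

(c) For $R\in\cR$, the function $G_R$ is the convolution of a $[0,1]$-valued function with the $\mathcal N(0,\frac\delta8\mathrm{Id})$ density. Its $z$-derivatives of order at most six are therefore $O(\delta^{-3})$, with a constant independent of $J$. The first three derivatives of $\Phi^{-1}$ are $1/I$, $z/I^2$ and $(1+2z^2)/I^3$, which are bounded by a power of $K$ on $[1/K,1-1/K]$. Conclude by \eqref{eq:heat} and the chain rule.
\end{proof}

\subsection{Deferred proofs}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
By supermodularity, the mixed second differences of $H$ in two distinct coordinates are nonnegative. So $p_{ij}=\partial_i\partial_jG\ge0$.

Let $D$ be the diagonal matrix that multiplies coordinate $i$ by $s>0$. Since $H(Dy)=H(y)$, we have $G_{DRD}(Dz)=G_R(z)$. Differentiating at $s=1$ and using \eqref{eq:heat} gives
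\[
z_i\,\partial_iG+\partial_i^2G+\sum_{j\ne i}\rho_{ij}p_{ij}=0 .
\]
By the chain rule, for $i\ne j$,
\[
\frac{\partial^2\Gamma}{\partial x_i\partial x_j}=\frac{p_{ij}}{I(x_i)I(x_j)},\qquad
\frac{\partial^2\Gamma}{\partial x_i^2}=\frac{\partial_i^2G+z_i\partial_iG}{I(x_i)^2}=-\frac{\sum_{l\ne i}\rho_{il}p_{il}}{I(x_i)^2}.
\]
With $a_j=\Delta^j/I(N_t^j)$, the Hessian term in \eqref{eq:drift} thus equals
\[
\sum_{i<j}p_{ij}\,\E_t\Big[a_ia_j-\frac{\rho_{ij}}2(a_i^2+a_j^2)\Big].
\]
If $r_i=0$, then $a_i=\rho_{ij}=0$ and the pair contributes nothing. Otherwise, writing $\rho=\rho_{ij}=\sqrt{r_i/r_j}$,
\[
a_ia_j-\frac\rho2(a_i^2+a_j^2)=\frac{-(\xi_i-\xi_j)^2+(1-\rho^2)\xi_j^2}{2\sqrt{r_ir_j}},
\qquad\rho'(t)=-\frac{1-\rho^2}{2\sqrt{r_ir_j}} .
\]
Adding these expressions proves \eqref{eq:drift}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $K\ge2J/\delta$, put $\eta=\sqrt\lambda$, and assume for now that $\eta\le\delta/2$. In this proof, $a\lesssim b$ means $a\le K^Cb$ for an absolute constant $C$. Since $K\ge4$, this absorbs absolute constants and fixed powers of $J$ and $1/\delta$.

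Replace each $f_j$ by $1/K+(1-2/K)f_j$. This does not increase its influence. By Lemma \ref{lem:smooth}(b), it changes each of $Y_0$ and $\E Y_{n_J}$ by at most $J/K$. Now $N_t\in[1/K,1-1/K]^J$ for all $t$, so Lemma \ref{lem:smooth}(c) applies and $1/I(N_t^j)\lesssim1$.

Put $n_0=0$ and $s_i=n_i-\lceil\eta n_i\rceil$. Since $n_1\ge1/\lambda$, we have $\eta n_i\ge1/\eta\ge2$. Hence $n_i-s_i\le2\eta n_i\le\delta n_i$, and so $s_i\ge n_{i-1}$. Call the step from $t$ to $t+1$ \emph{regular} if $n_{i-1}\le t<s_i$ for some $i$. We will use repeatedly that
\begin{equation}
\label{eq:sep}
r_j\ge\delta n_j\qquad\text{whenever }t\le n_i\text{ and }i<j .
\end{equation}

\emph{Step 1: regular steps.} Let $n_{i-1}\le t<s_i$ and $r=n_i-t\ge3$. On the real interval $[t,t+1]$, every entry of $R_t$ has first derivative $O(1/r)$ and second derivative $O(1/r^2)$. Write
\[
Y_{t+1}-Y_t=\big[\Gamma_{R_{t+1}}(N_{t+1})-\Gamma_{R_{t+1}}(N_t)\big]+\big[\Gamma_{R_{t+1}}(N_t)-\Gamma_{R_t}(N_t)\big].
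\]
Expand the first bracket to second order in $x$. Its linear term has conditional mean zero, and its remainder is $\lesssim\sum_j|\Delta^j|^3$. The Hessians at $R_{t+1}$ and $R_t$ differ by $\lesssim1/r$, and $\E_t(\Delta^j)^2\le1/(4r)$ by Lemma \ref{lem:speed}. Expand the second bracket to first order in $t$, with remainder $\lesssim1/r^2$. It follows that $\E_t[Y_{t+1}-Y_t]$ differs from \eqref{eq:drift} by
\[
\lesssim\sum_j\E_t|\Delta^j|^3+\frac1{r^2}.
\]
At a regular step, every unfinished look has $1-t/n_j\ge\eta$. So the expected sum of these errors over all regular steps is
\[
\lesssim\sum_j\frac{\lambda(f_j)}{\eta}+\sum_i\frac1{\eta n_i}\lesssim\frac\lambda\eta=\sqrt\lambda .
\]

\emph{Step 2: the speed limit.} Define the nonnegative quantity
\[
L_t:=\sum_{i<j:\,r_i>0}\frac{p_{ij}}{2\sqrt{r_ir_j}}\Big(\E_t(\xi_i-\xi_j)^2+(1-\rho_{ij}^2)\big(1-\E_t\xi_j^2\big)^+\Big).
\]
Let $\kappa_t^j$ be the quantity in Lemma \ref{lem:speed} for $f_j$. That lemma gives $(\E_t\xi_j^2-1)^+\lesssim(\kappa_t^j)^{1/4}$. For $t<n_i$ and $i<j$, Lemma \ref{lem:sym}(b) and \eqref{eq:sep} give $\E\kappa_t^j\le2\lambda/\delta$. Moreover,
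\[
\sum_{t<n_i}\frac1{\sqrt{r_ir_j}}\le\frac{2\sqrt{n_i}}{\sqrt{\delta n_j}}\le\frac2{\sqrt\delta}.
\]
By Jensen's inequality, replacing \eqref{eq:drift} by $-L_t$ at all regular steps therefore costs $\lesssim\lambda^{1/4}$ in expectation.

\emph{Step 3: the approach to a look.} We pass from $s=s_i$ to $n_i$ in one move. Let $R'=R_{n_i}$, in which coordinate $i$ is uncorrelated with all the others. By \eqref{eq:sep}, $\rho_{ij}(s)\le\sqrt{2\eta/\delta}$ for $j>i$. For $i<j<l$, the entry $\rho_{jl}$ changes by at most $\eta/\delta$ between times $s$ and $n_i$, since $|\rho_{jl}'|\le1/(2r_j)$. All other entries are constant. Thus
\[
|Y_s-\Gamma_{R'}(N_s)|\lesssim\sqrt\eta .
\]
Let $N'$ be $N_s$ with its $i$th coordinate replaced by $N_{n_i}^i$. Because $\Gamma_{R'}$ is affine in that coordinate, $\E_s\Gamma_{R'}(N')=\Gamma_{R'}(N_s)$. The vectors $N'$ and $N_{n_i}$ differ only in coordinates $j>i$. For these, Lemma \ref{lem:speed} and \eqref{eq:sep} give
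\[
\E(N_{n_i}^j-N_s^j)^2\le\frac{2\eta n_i}{4\delta n_j}\le\frac\eta\delta .
\]
By the Lipschitz bound, $\E|Y_{n_i}-\Gamma_{R'}(N')|\lesssim\sqrt\eta$. Altogether, $|\E Y_{n_i}-\E Y_s|\lesssim\sqrt\eta=\lambda^{1/4}$.

\emph{Step 4: summation.} The three steps show that, for the modified tests and an absolute constant $C_0>0$,
\begin{equation}
\label{eq:total}
\E Y_{n_J}+\sum_{t\text{ regular}}\E L_t\le Y_0+K^{C_0}\lambda^{1/4}.
\end{equation}
Set $c=1/(4C_0+4)$. If $\lambda^{-c}<2J/\delta$, the error term in the theorem exceeds $1$ and there is nothing to prove. Otherwise take $K=\lambda^{-c}$. Then $\eta\le\lambda^c\le\delta/2$, as assumed, and $K^{C_0}\lambda^{1/4}=\lambda^c$. Returning to the original tests costs $2J\lambda^c$, and $(2J+1)\lambda^c\le3J\lambda^c/\delta$. Finally, $\Psi(v)=\prod_j(1-v_j)$ gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
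(a) Put $r=n-t$ and $v=\E_t\Delta_t^2$, so that $v\le1/(4r)$. Each value of $X_{t+1}$ has probability at least $p$, so $|\Delta_t|\le\sqrt{v/p}$ and $\E_t|\Delta_t|^3\le v^{3/2}/\sqrt p$. Therefore
\[
\lambda(f)\le\sum_{r=1}^n\frac rn\cdot\frac1{8r^{3/2}\sqrt p}\le\frac1{4\sqrt{np}} .
\]

(b) Let $F$ be the event that $f\ne f^{(i)}$ for some $i$. Since $\E_{t+1}f^{(t+1)}=\E_tf^{(t+1)}$, we have $|\Delta_t|\le\E_{t+1}\ifn_F+\E_t\ifn_F$. Doob's $L^2$ inequality gives $\|\max_t|\Delta_t|\|_2\le4\sqrt\pi$. All conditional variances of $f$ are at most $1/4$, so
\[
\E\Big(\sum_t\Delta_t^2\Big)^2=\sum_t\E\Delta_t^4+2\sum_t\E\Big[\Delta_t^2\,\E_{t+1}\sum_{u>t}\Delta_u^2\Big]\le\frac14+\frac18<1 .
\]
Apply Cauchy--Schwarz to $\lambda(f)\le\E[\max_t|\Delta_t|\sum_t\Delta_t^2]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Assume (b). The blocks of data between looks are independent and have size at least $\delta n_1$. By Lyapunov's theorem, the standardized block sums of $\psi$ converge jointly to independent standard normals. This gives (a) along every subsequence on which the ratios $n_i/n_j$ converge, and hence along the whole sequence.

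Now assume (a). Take $\Psi(v)=\prod_j(1-v_j)$, and modify the tests as in the proof of Theorem \ref{thm:main}, with $K=\lambda^{-c}\to\infty$. It suffices to prove (b) for the modified tests, which we again call $f_j$, with sizes $\alpha_j$. By \eqref{eq:total},
\begin{equation}
\label{eq:nodrift}
\sum_{t\text{ regular}}\E L_t\to0 .
\end{equation}
Write $N_1^j-N_0^j=h_j(X_1)$ and $u_j=\sqrt{n_j}\,h_j/I(\alpha_j)$. We claim that, in $L^2(\nu)$,
\begin{equation}
\label{eq:scores}
\|u_i-u_j\|\to0,\qquad\|u_j\|\to1 .
\end{equation}

Fix a small $\gamma>0$. The constants $c_1,C_1$ below may depend on the sequence of problems, but not on $\gamma$. Eventually all steps $t<\gamma n_1$ are regular. For such $t$, let $F_t$ be the event that $|N_t^j-\alpha_j|\le\gamma^{1/4}$ for all $j$. Lemma \ref{lem:sym}(a) gives $\Var N_t^j\le\gamma$, so $\Pr(F_t)\ge1-J\sqrt\gamma\ge1/2$.

For this $\Psi$ we have $G_R(z)=\Pr(Z_l>z_l\text{ for all }l)$. So $p_{ij}$ is a positive Gaussian density, integrated over the remaining coordinates if there are any. By compactness, it is bounded away from zero on $F_t$. Since $n_J/n_1$ is bounded and $1-\rho_{ij}^2\ge\delta$, on $F_t$ we have
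\[
L_t\ge\frac{c_1}{n_1}U_t,\qquad U_t:=\sum_{i<j}\E_t(\xi_i-\xi_j)^2+(1-\E_t\xi_J^2)^+ .
\]
By \eqref{eq:nodrift}, we can choose $t<\gamma n_1$ in each problem so that $\E[U_t\ifn_{F_t}]\to0$.

On $F_t$ we have $\xi_j=(1+O(\gamma^{1/4}))\sqrt{n_j}\,\Delta^j/I(\alpha_j)$. Also $n_j\E(\Delta^j)^2\le1$. Lemma \ref{lem:sym}(c) therefore gives
\[
\E\Big[\ifn_{F_t}\sum_j\E_t\big(\xi_j-u_j(X_{t+1})\big)^2\Big]\le C_1\sqrt\gamma .
\]
So there is a history in $F_t$ at which $U_t+\sum_j\E_t(\xi_j-u_j(X_{t+1}))^2\le2C_1\sqrt\gamma+o(1)$. At this history each $\xi_j$ is an element of $L^2(\nu)$. The triangle inequality gives
\[
\|u_i-u_j\|\le O(\gamma^{1/4})+o(1),\qquad\|u_J\|\ge1-O(\gamma^{1/4})-o(1).
\]
On the other hand, $\kappa_0^j\le2\lambda$ by Lemma \ref{lem:sym}(b), so $\|u_J\|\le1+o(1)$ by Lemma \ref{lem:speed}. Letting $\gamma\to0$ proves \eqref{eq:scores}.

Put $\psi=u_J/\|u_J\|$. Then $\E|\psi|^3=O(\sqrt{n_J}\,\kappa_0^J)=o(\sqrt{n_1})$. Apply \eqref{eq:np} to $f_j$ at time $0$, where $\sigma=I(\alpha_j)\|u_j\|$ and $\kappa\to0$. With $q=q(\alpha_j)$ and the variables $W,Z$ of that proof,
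\[
\E\big[|f_j-\ifn\{Z>q\}|\,|Z-q|\big]\to0,\qquad\E|W-Z|\to0 .
\]
Since $Z$ has a bounded density, the first limit implies $\E|f_j-\ifn\{Z>q\}|\to0$. By \eqref{eq:scores}, $W-n_j^{-1/2}\sum_{i\le n_j}\psi(X_i)\to0$ in $L^2$. We may therefore replace $Z$ by this normalized sum inside the indicator, which proves (b).
\end{proof}

For Theorem \ref{thm:breadth} we need to know that a rejection of large breadth is hard to predict, even from most of the sample.

\begin{lemma}
\label{lem:global}
Let $A$ be a symmetric region on $n$ observations, with size $\alpha$. Let $D$ be an integer with $1\le D\le\br(A)$ and $29(D-1)\le\log(1/\alpha)$. There is a symmetric indicator $g\le\ifn_A$ with $\E g\ge\alpha/2$ such that, for all $m\le n$,
\[
\sqrt{\Var(\E_mg)}\le\sqrt\alpha\,\Big(4e^{-D}(m/n)^{1/2}+(m/n)^{D/2}\Big).
\]
\end{lemma}

\begin{proof}
Let $g$ indicate that $A$ occurs and no set of size less than $D$ is decisive. By the definition of breadth, $\E g\ge\alpha/2$. For $|S|<D$,
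\begin{equation}
\label{eq:global}
\E[g\mid X_S]\le\sqrt\alpha ,
\end{equation}
because the left side is zero if $S$ is decisive, and is at most $\Pr(A\mid X_S)$ otherwise.

Fix $1\le d<D$, and put $Q=\sum_{|T|=d}g_T$ and $W_d=W_d(g)$. If $a$ is a constant, $\zeta$ is bounded and centered, and $\epsilon$ is an independent uniform sign, then
\[
\E(a+\zeta/2)^4\le a^4+\tfrac74a^2\E\zeta^2+\tfrac5{16}\E\zeta^4\le\E(a+\epsilon\zeta)^4 .
\]
Apply this to one coordinate at a time, conditionally on the others, taking for $\zeta$ the terms that involve that coordinate. Then apply Bonami's lemma to the signs. This gives
\[
\E(2^{-d}Q)^4\le\E\Big(\sum_{|T|=d}g_T\prod_{i\in T}\epsilon_i\Big)^4\le9^d\,\E\Big(\sum_{|T|=d}g_T^2\Big)^2 .
\]

For $|S|\le d$, put $H_S=\sum_{T\supseteq S,\,|T|=d}\E[g_T^2\mid X_S]$. The terms $g_T$ and $g_{T'}$ are conditionally independent given $X_{T\cap T'}$, so the last expectation is at most $\sum_S\E H_S^2$.

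The terms $g_T$ with $T\supseteq S$ are conditionally orthogonal given $X_S$. Their sum over all sizes of $T$ is $\sum_{U\subseteq S}(-1)^{|U|}g^U$, where $g^U$ denotes $g$ with the coordinates in $U$ integrated out. By \eqref{eq:global},
\[
\E[(g^U)^2\mid X_S]\le\E[g\mid X_{S\setminus U}]\le\sqrt\alpha .
\]
Hence $H_S\le4^d\sqrt\alpha$. Also $\sum_S\E H_S=2^dW_d$. Combining these bounds, $\E Q^4\le1152^d\sqrt\alpha\,W_d$. H\"older's inequality gives $W_d^4=(\E[gQ])^4\le\alpha^3\,\E Q^4$, and so
\[
W_d\le11^d\alpha^{7/6}.
\]

Since $\log11<29/12$, the assumption on $D$ gives $11^{D-1}\le\alpha^{-1/12}$ and $\alpha^{1/12}\le e^{-2(D-1)}$. Thus
\[
\sum_{1\le d<D}W_d\le2\alpha^{13/12}\le16\,\alpha e^{-2D}.
\]
The remaining weights sum to at most $\alpha$. By Lemma \ref{lem:sym}(a), $\Var(\E_mg)\le\alpha\big(16e^{-2D}(m/n)+(m/n)^D\big)$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:breadth}(a)]
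First suppose the interval is finite. Put $D_n=\lceil d_n/30\rceil$. This sequence is nondecreasing, and $D_n\le\br(A_n)\le n$. If $D_n\ge2$, then
\[
\log(1/\alpha_n)\ge d_n-1>30(D_n-1)-1\ge29(D_n-1).
\]
So Lemma \ref{lem:global} applies and supplies indicators $g_n$. For $m\le n$, Cauchy--Schwarz gives
\[
\Cov(g_m,g_n)=\Cov(g_m,\E_mg_n)\le\sqrt{\alpha_m\alpha_n}\;b_{mn},
\qquad b_{mn}:=4e^{-D_n}(m/n)^{1/2}+(m/n)^{D_n/2}.
\]
Put $w_n=D_n/n\le1$. We claim that
\begin{equation}
\label{eq:schur}
\sum_{m:\,m\le n}w_mb_{mn}\le10,\qquad\sum_{n:\,n\ge m}w_nb_{mn}\le10 .
\end{equation}
Since $D_m\le D_n$ and $De^{-D}\le1/e$, the first term of $b_{mn}$ contributes at most $8/e$ to the first sum and $12/e$ to the second.

The second term of $b_{mn}$ is $e^{-y_{m,n}/2}$, where $y_{m,n}=D_n\log(n/m)$. The diagonal $m=n$ contributes at most $1$ to each sum. For $m<n$, monotonicity of $D$ gives
\[
w_m\le2(y_{m,n}-y_{m+1,n}),\qquad w_n\le y_{m,n}-y_{m,n-1}.
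\]
Comparing with $\int_0^\infty e^{-y/2}\,dy=2$, the off-diagonal contributions are at most $4$ and $2$. This proves \eqref{eq:schur}.

Let $M=\sum_nw_ng_n$. Then $\E M\ge\frac12\sum_nw_n\alpha_n\ge\Sigma/60$. By \eqref{eq:schur},
\[
\Var M\le\sum_{m\le n}w_mw_n(\alpha_m+\alpha_n)b_{mn}\le20\sum_nw_n\alpha_n\le40\,\E M .
\]
Therefore
\[
\Pr\Big(\bigcup_nA_n\Big)\ge\Pr(M>0)\ge\frac{(\E M)^2}{\E M^2}\ge\frac{\E M}{\E M+40}\ge\frac{\Sigma}{\Sigma+2400}.
\]
An infinite interval is handled by taking increasing limits. If $\Sigma=\infty$, the union over every tail of the interval has probability one, so infinitely many $A_n$ occur almost surely.
\end{proof}

\section{Prototypical examples: order statistics and the $z$-test}
\label{sec:proto}

These examples give the numbers quoted in the introduction and prove Theorem \ref{thm:breadth}(b).

\subsection{The sample minimum}

Let the data be uniform on $[0,1]$. Tippett's test rejects when $\min_{i\le n}X_i\le u_n$, where $(1-u_n)^n=1-\alpha$. Take looks at $m,2m,\dots,Jm$. The thresholds decrease, so no rejection occurs exactly when, for each $j$, the $j$th block of data lies above $u_{jm}$. The false positive rate is therefore
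\[
1-(1-\alpha)^{1+1/2+\dots+1/J}.
\]
For $\alpha=0.025$ and $J=5$ this is $0.056$ to three places, for every $m$. The corresponding rate of the two-sided $z$-test at level $0.05$ is $0.142$ \citep{AMR69}. By a union bound, the one-sided $z$-test at level $0.025$ has rate above $0.07$.

\subsection{Intermediate order statistics}

Suppose $24k\le\log(1/\alpha)$, and put $\ell=4k$. With uniform data and $n\ge\ell$, let $A_n$ be the event that at least $\ell$ observations are at most $u_n$, where $u_n$ is chosen to give size $\alpha$. This is the test of \citet{W51}. Again $u_n$ decreases.

If $A_t$ occurs and $A_{t-1}$ does not, then exactly $\ell$ of the first $t$ observations are at most $u_t$, and $X_t$ is one of them. By symmetry this has probability at most $\alpha\ell/t$. Hence
\[
\Pr\Big(\bigcup_{t=m}^nA_t\Big)\le\alpha\Big(1+4k\log\frac nm\Big).
\]

It remains to check the breadth. We have $nu_n\to\mu$, where $\Pr(\mathrm{Poisson}(\mu)\ge\ell)=\alpha$. Splitting this Poisson variable into $\ell$ independent parts gives $\alpha\ge(1-e^{-\mu/\ell})^\ell$. Since $\alpha^{1/\ell}\le1/2$, it follows that $\mu\le2\ell\alpha^{1/\ell}$. Uniformly over $|S|\le k$ and over the data,
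\[
\Pr(A_n\mid X_S)\le\Pr\big(\mathrm{Bin}(n,u_n)\ge3k\big)\le\Big(\frac{e\,nu_n}{3k}\Big)^{3k}\le\Big(\frac{8e}3\Big)^{3k}\alpha^{3/4}+o(1).
\]
As $8e/3<e^2$ and $e^{6k}\le\alpha^{-1/4}$, this is eventually less than $\sqrt\alpha$. So $\br(A_n)>k$ for all large $n$.

\subsection{The $z$-test}

Suppose instead that $24k>\log(1/\alpha)$, so that $\min\{k,\log(e/\alpha)\}\ge\log(e/\alpha)/25$. Take standard normal data, $q=q(\alpha)$, and $A_n=\{\sum_{i\le n}X_i>q\sqrt n\}$. Then
\[
\Pr(A_n\mid X_S)=\Phi\bigg(\frac{\sum_{i\in S}X_i-q\sqrt n}{\sqrt{n-|S|}}\bigg).
\]
Since $\max_{i\le n}|X_i|/\sqrt n\to0$ in probability, this tends to $\alpha$ in probability, uniformly over $|S|\le k$. So $\br(A_n)>k$ for all large $n$.

The required upper bound is trivial for $\alpha>1/2$, so assume $q\ge0$. Realize the partial sums as a Brownian motion $B$ at integer times. Cover $[m,n]$ by at most $1+2(1+q^2)\log(n/m)$ intervals $[s,s']$ with $s'/s=1+1/(1+q^2)$. By the reflection principle, the probability of a rejection in one such interval is at most
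\[
\Pr\Big(\max_{u\le s'}B_u>q\sqrt s\Big)=2\Phi\big(-q\sqrt{s/s'}\big)\le2e\alpha .
\]
The last step uses $q-q\sqrt{s/s'}\le q/(2+2q^2)$, and the bound $\varphi(y)/\Phi(-y)\le1+y$ for $y\ge0$. Since $q^2\le2\log(1/\alpha)$, a union bound completes the proof of Theorem \ref{thm:breadth}(b). \qed

\end{document}
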